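# WHEN NONMONOTONE MEMORY MEETS MINI-BATCH NOISE: SHARP CONDITIONS FOR THE LINEAR CONVERGENCE OF STOCHASTIC MEMORYLESS BFGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SMBFGS is a stochastic memoryless BFGS method with a nonmonotone line search. Its known convergence guarantee applies only when the condition number $\kappa$ is below $4$ and the memory parameter $\xi$ is below $3/4$, although the method is run with $\xi=0.9999$. We prove that the unmodified method converges linearly on smooth interpolating Polyak–Łojasiewicz problems for every $\kappa$, every $\xi<1$ and every step-size cap, provided that the constant batch size exceeds a threshold. For a fixed smoothness constant and fixed step parameters, the threshold is $O\big(\rho+\rho\xi^2\kappa^2\log\frac{e}{1-\xi}\big)$, where $\rho\le\kappa$ is the strong growth constant, and the rate is $1-\Omega((1-\xi)/\kappa)$. Two-dimensional examples show that both orders are sharp for $\xi\gtrsim\sqrt{\log\kappa}/\kappa$: below the threshold, the expected loss can grow exponentially. We also give a nonmonotone rule of the same cost that needs only batches of size $O(\rho)$ and does not require equal minimum values of the sample losses.

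## 1 INTRODUCTION

Fitting a model to $M$ samples leads to the problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1M\sum_{i=1}^M f_i(x).\tag{1}$$

For over-parameterized models, it is customary to assume that the $L$-smooth losses $f_i$ share a minimizer and that $F$ satisfies the Polyak–Łojasiewicz (PŁ) inequality with constant $\mu$. Convexity is not assumed, and $\kappa=L/\mu$ is usually large.

The SMBFGS method of Anonymous (2026) draws a mini-batch loss $f_k$, computes $g_k=\nabla f_k(x_k)$, and follows a memoryless BFGS direction $d_k=-H_kg_k$. It backtracks until $x_{k+1}=x_k+\eta_kd_k$ satisfies

$$f_k(x_{k+1})\le C_k+c\,\eta_kg_k^\top d_k.\tag{2}$$

The reference value is that of Galli et al. (2023), which can be written as

$$C_k=f_k(x_k)+\theta_k\big(C_{k-1}-f_k(x_k)\big)^+,\qquad \theta_k=1-\frac{1-\xi}{1-\xi^{k+1}}.\tag{3}$$

Here $\theta_0=0$ and $\theta_k\uparrow\xi\in[0,1)$, so the search remembers about $1/(1-\xi)$ iterations.

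Theorem 4.1 of Anonymous (2026) gives a linear rate under seven assumptions and several parameter inequalities. These force a condition number below $4$ and $\xi<3/4$ (Remark 4.1). The behavior of the method with a long memory, or on an ill-conditioned problem, is therefore left open.

The difficulty lies in the asymmetry of equation 3. One unusually large sampled loss raises $C_k$ immediately, whereas small losses lower it slowly. Noise can thus create room for uphill steps faster than the line search removes it. We determine when this happens. Throughout, let

$$\Lambda:=\log\frac{e}{1-\xi}.$$

Our contributions are listed below, with $L$ and the step parameters held fixed in all order estimates.

- **Convergence for all parameters.** Under smoothness, interpolation and the PŁ inequality, SMBFGS converges at the rate $1-\Omega((1-\xi)/\kappa)$ whenever its batch size satisfies $B\gtrsim\rho+\rho\xi^2\kappa^2\Lambda$. Nothing is assumed about the search directions.
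- **Matching lower bounds.** For $B\lesssim\rho\xi^2\kappa^2\Lambda$ and $\xi\gtrsim\sqrt{\log\kappa}/\kappa$, SMBFGS can diverge exponentially with its default step parameters. For $\xi\ge1/2$ and unrestricted $\rho$, the critical batch size is therefore $\Theta(\kappa^3\Lambda)$. The order of the rate is also optimal.
- **A cheaper nonmonotone rule.** Anonymous (2026) list the weakening of common-value interpolation as future work. We show that SMBFGS can fail without this assumption at every batch size. A modified reference value removes the assumption and reduces the batch requirement to $O(\rho)$.

Section 2 discusses earlier results, and Section 3 specifies the methods. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs appear in the appendix.

## 2 RELATED WORKS

Earlier analyses differ mainly in how they keep sampling errors from defeating the line search.

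- **Exact or increasingly accurate evaluations.** Zhang & Hager (2004) introduced the averaged reference value and proved an R-linear rate for deterministic strongly convex problems. Grapiglia & Sachs (2021) studied general additive relaxations of the Armijo test. Krejić & Krklec Jerinkić (2015) combined nonmonotone searches with variable sample sizes. The monotone search of Wang et al. (2025) permits any initial step, with batches that grow with the iteration count or the target accuracy.
- **Constant batches with restricted steps.** Vaswani et al. (2019b) analyzed the monotone stochastic Armijo rule on nonconvex problems under a problem-dependent cap. The nonconvex heavy-ball results of Zhang et al. (2026) also require such a cap. Lapucci & Pucci (2025) treated general directions under a covariance condition. Meng et al. (2020) analyzed stochastic BFGS with constant steps, and the high-probability PŁ bound of Galli et al. (2026) concerns SGD with constant steps.
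- **Constant batches with nonmonotone searches.** The closest results are Theorem 3 of Galli et al. (2023), for the gradient method PoNoS, and Theorem 4.1 of Anonymous (2026). The former explicitly requires a condition number below $4c$. Both restrict $\xi$ and the step-size cap.

To our knowledge, no earlier nonconvex guarantee for equation 3 covers arbitrary condition numbers, caps and memory lengths at a constant batch size. We also know of no earlier lower bound relating the batch size to the memory length.

## 3 METHODS

### 3.1 PRELIMINARIES ON SMBFGS

We recall the method of Anonymous (2026). Its *step parameters* are $c,c_p,\delta\in(0,1)$ and $\eta_{\max}>0$. The batches $\mathcal B_k$ are independent. Each consists of $B$ indices drawn uniformly, with or without replacement, and $f_k$ denotes their average loss.

For $k\ge1$, let $s=x_k-x_{k-1}$ and $y=\nabla f_{k-1}(x_k)-\nabla f_{k-1}(x_{k-1})$. Powell damping gives

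$$\bar y=\vartheta y+(1-\vartheta)s,\qquad \vartheta=\begin{cases}\dfrac{0.75\|s\|^2}{\|s\|^2-s^\top y},&s^\top y<0.25\|s\|^2,\\[2mm]1,&\text{otherwise.}\end{cases}\tag{4}$$

The inverse Hessian approximation is

$$H_k=\Big(I-\frac{s\bar y^\top}{s^\top\bar y}\Big)\Big(I-\frac{\bar ys^\top}{s^\top\bar y}\Big)+\frac{ss^\top}{s^\top\bar y},\tag{5}$$

with $H_k=I$ if $k=0$ or $s=0$. The step size is

$$\eta_k=\widehat\eta_{k,0}\,\delta^{r_k+\ell_k},\qquad \widehat\eta_{k,0}=\min\Big\{\frac{f_k(x_k)-\min f_k}{c_p\|g_k\|^2},\,\eta_{\max}\Big\},\tag{6}$$

where $\ell_k\ge0$ is the first integer for which equation 2 holds. The reset counter obeys $r_0=0$ and $r_{k+1}=(r_k+\ell_k-1)^+$. If $g_k=0$, we take $\widehat\eta_{k,0}=\eta_{\max}$, and the iterate does not move.

### 3.2 THE DEVELOPED CARRY-OVER RULE

Equation 3 compares losses from different batches. Our variant, **SMBFGS-C**, replaces it by

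$$C_k=f_k(x_k)+\xi U_{k-1},\qquad U_k=C_k+c\,\eta_kg_k^\top d_k-f_k(x_{k+1}),\qquad U_{-1}=0.\tag{7}$$

The number $U_k\ge0$ is the margin by which the accepted step passed the test. Uphill steps remain possible, but they must be paid for by earlier surplus decreases, each measured on a single batch. No additional evaluation is needed. The additive form follows the general framework of Grapiglia & Sachs (2021); the ingredient introduced here is the choice of $U_k$. Appendix A.1 gives the pseudocode.

## 4 CONVERGENCE ANALYSIS

We first list the hypotheses and then state the rates for both rules. Let $\mathcal F_k$ be generated by $\mathcal B_0,\dots,\mathcal B_{k-1}$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Both $x_k$ and $H_k$ are $\mathcal F_k$-measurable, whereas $\eta_k$ generally is not.

### 4.1 BASIC ASSUMPTIONS

We take $F$ to be nonconstant and write $F^*=\inf F$.

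**Assumption 4.1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2** (Interpolation). (a) Some point $x^*$ minimizes every $f_i$. (b) In addition, $f_i(x^*)=F^*$ for every $i$.

**Assumption 4.3** (PŁ inequality). For some $\mu>0$ and all $x$, we have $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$.

Let $\rho\in[1,\kappa]$ be any constant such that

$$\frac1M\sum_{i=1}^M\|\nabla f_i(x)\|^2\le\rho\|\nabla F(x)\|^2\qquad\text{for all }x.\tag{8}$$

This imposes no further restriction. Since $\|\nabla f_i(x)\|^2\le2L(f_i(x)-f_i(x^*))$, the choice $\rho=\kappa$ is always valid (cf. Vaswani et al., 2019a).

### 4.2 CONVERGENCE PROPERTIES

Put $\bar L=\max\{1,L\}$, $\lambda_-=(1+4\bar L^2)^{-1}$ and $\lambda_+=(1+4\bar L)^2+4$. Define

$$\underline\eta=\min\Big\{\eta_{\max},\frac1{2c_pL}\Big\}\min\Big\{1,\frac{2\delta(1-c)}{L\lambda_+\eta_{\max}}\Big\},\qquad \alpha=c\,\underline\eta\,\lambda_-,\qquad \beta=\eta_{\max}\lambda_+,$$

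$$\tau=\frac{\beta(1+L\beta)}{\alpha},\qquad \bar\kappa=\frac1{2\alpha\mu}+2\tau.$$

Then $\tau\ge1$, and $\bar\kappa\ge\kappa$ because $\alpha\le2c(1-c)/L\le1/(2L)$. For fixed $L$ and step parameters, $\tau$ is a constant and $\bar\kappa=\Theta(\kappa)$.

**Theorem 4.1** (Linear convergence of SMBFGS). *There is an absolute constant $K$ with the following property. Let Assumptions 4.1–4.3 hold, and let the step parameters and $\xi\in[0,1)$ be arbitrary. If*

$$B\ge K\rho\big(\tau^2+\xi^2\bar\kappa^2\Lambda\big),\tag{9}$$

*then SMBFGS satisfies, from every starting point,*

$$\mathbb E[F(x_k)-F^*]\le\Big(1-\frac{1-\xi}{5\bar\kappa}\Big)^k\big(F(x_0)-F^*\big),\qquad k\ge0.$$

The batch size in equation 9 does not depend on the dimension, the number of samples, or the target accuracy. It allows a memory length that is exponential in $B$. The proof uses only the measurability and the spectral bounds of $H_k$, so it also covers PoNoS, for which $H_k=I$.

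**Theorem 4.2** (Linear convergence of SMBFGS-C). *Let Assumptions 4.1, 4.2(a) and 4.3 hold, and let the step parameters and $\xi\in[0,1)$ be arbitrary. If $B\ge64\tau^2(\rho-1)$, then SMBFGS-C satisfies*

$$\mathbb E[F(x_k)-F^*]\le\max\{1-\alpha\mu,\ \xi\}^k\big(F(x_0)-F^*\big),\qquad k\ge0.$$

Both proofs are in Appendix A.2.

**Remark 4.1** (Range of the earlier theorem). In their notation, Anonymous (2026) require

$$\frac1{\eta_{\min}}+A+a-2\sigma\mu<\frac1{\eta_{\max}},\qquad \xi<\frac a{A+a},\qquad A=\frac{L_{\max}c_1^2}{2cc_2},$$

where $\sigma\le c_2\le c_1$ and $L_{\max}$ bounds the smoothness of the batch losses. Their proof uses $\eta_{\min}$ as a lower bound on the steps, so $\eta_{\min}\le\eta_{\max}$ and $A+a<2\sigma\mu$. Hence

$$0\le\xi<1-\frac{A}{2\sigma\mu}\le1-\frac{L_{\max}}{4c\mu}.$$

This gives $L_{\max}/\mu<4$ and $\xi<3/4$. Inside that range, their theorem may allow smaller batches than equation 9. Section 5 shows that an extension to all parameters must involve a batch condition.

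## 5 WORST-CASE STUDY

### 5.1 SETTINGS

We now examine how far Theorem 4.1 could be improved. The examples run SMBFGS exactly as specified, including the damping, the Polyak step and the reset counter. We fix any step parameters with

$$\eta_{\max}>1+1/\delta.\tag{10}$$

The values used by Anonymous (2026), namely $\eta_{\max}=10$, $c=\delta=0.5$ and $c_p=0.1$, satisfy this condition. Every example has dimension two, comes with a specified starting point, and is available for either sampling scheme.

### 5.2 COMPARISON RESULTS

**Theorem 5.1** (Sharpness). *Fix step parameters satisfying equation 10. There is $L_0$ such that, for every $L\ge L_0$, some constant $K'$, depending only on $L$ and the step parameters, has the following properties for all $\kappa=L/\mu\ge K'$.*

*(i) **Batch size.** Suppose that $2\le\rho\le\kappa$, $\xi\in(0,1)$, $\xi^2\kappa^2\ge K'\log\kappa$, and*

$$B\le\rho\,\xi^2\kappa^2\Lambda/K'.$$

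*Then there is a problem satisfying Assumptions 4.1–4.3 and equation 8 on which $\mathbb E[F(x_k)-F^*]$ grows exponentially. For $\rho=2$, the gap also grows exponentially almost surely.*

*(ii) **Rate.** There is a problem with identical sample losses, satisfying Assumptions 4.1–4.3, on which for all $B$ and $\xi\in[0,1)$,*

$$\liminf_{k\to\infty}\frac1k\log\big(F(x_k)-F^*\big)\ge-K'\,\frac{1-\xi}{\kappa}.$$

*(iii) **Common values.** For every $B$ and $\xi\in(0,1)$, there is a problem satisfying Assumptions 4.1, 4.2(a) and 4.3, with $\rho=1$, on which $\mathbb P(F(x_k)\to F^*)=0$.*

The threshold has a simple interpretation. An Armijo step secures a relative decrease of order $1/\kappa$. The largest relative error in the sampled loss over one memory window has order $\sqrt{\rho\Lambda/B}$, and a fraction $\xi$ of it is passed to the next test. These effects balance at $B\asymp\rho\xi^2\kappa^2\Lambda$. Appendix A.3 constructs a landscape on which the iterates use any such excess to move uphill.

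The memory alone causes this failure. On the examples in part (i) with $\rho=2$, setting $\xi=0$ gives linear convergence along every sample path (Remark A.1).

Table 1: Guarantees for fixed $L$ and step parameters. The last column counts iterations per constant-factor reduction of the error bound.

| Method | Common minimum value | Batch size | Iterations |
|---|---|---|---|
| SMBFGS, Theorem 4.1 | assumed | $O(\rho+\rho\xi^2\kappa^2\Lambda)$ | $O(\kappa/(1-\xi))$ |
| SMBFGS, in the range of Theorem 5.1 | necessary | $\Omega(\rho\xi^2\kappa^2\Lambda)$ | $\Omega(\kappa/(1-\xi))$ |
| SMBFGS-C, Theorem 4.2 | not needed | $O(\rho)$ | $O(\kappa+1/(1-\xi))$ |

## 6 CONCLUSION

SMBFGS converges linearly for every condition number, step-size cap and memory length once its constant batch size is large enough. We identified the order of the required batch size and of the resulting rate. Carrying over unused decrease removes the dependence of the batch size on the memory.

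The results have three limitations. The lower bound on $B$ does not cover $\xi\lesssim\sqrt{\log\kappa}/\kappa$ or $\rho<2$. The dependence on $L$ and the step parameters is not optimized, and the constants are too large to certify a practical batch size such as $128$. Finally, SMBFGS-C has not been tested numerically.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## REFERENCES

Anonymous. When stochastic memoryless BFGS meets non-monotone line search: A way for efficient over-parameterized learning. Submitted to ICLR 2027, 2026.

S. Asmussen. *Applied Probability and Queues*. Springer, 2nd edition, 2003.

L. Galli, H. Rauhut, and M. Schmidt. Don't be so monotone: Relaxing stochastic line search in over-parameterized models. *NeurIPS*, 2023.

L. Galli, D. A. Parletta, and A. Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.

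G. N. Grapiglia and E. W. Sachs. A generalized worst-case complexity analysis for non-monotone line searches. *Numerical Algorithms*, 2021. arXiv:1911.06072.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

N. Krejić and N. Krklec Jerinkić. Nonmonotone line search methods with variable sample size. *Numerical Algorithms*, 2015.

M. Lapucci and D. Pucci. Convergence conditions for stochastic line search based optimization of over-parametrized models. *Optimization*, 2025.

S. Y. Meng, S. Vaswani, I. Laradji, M. Schmidt, and S. Lacoste-Julien. Fast and furious convergence: Stochastic second order methods under interpolation. *AISTATS*, 2020.

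I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019a.

S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, and S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. *NeurIPS*, 2019b.

Q. Wang, U. V. Shanbhag, and Y. Xie. A stochastic linesearch method (SLAM) for minimizing expectation residuals. arXiv:2512.14979, 2025.

X. Wang, S. Ma, D. Goldfarb, and W. Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. *SIAM Journal on Optimization*, 27:927–956, 2017.

H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM Journal on Optimization*, 14:1043–1056, 2004.

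J. Zhang, Q. Shi, and Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668, 2026.

## A APPENDIX

### A.1 ALGORITHMIC FRAMEWORK

**Algorithm 1** (SMBFGS and SMBFGS-C). Set $r_0=0$ and $U_{-1}=0$. For $k=0,1,\dots$:

1. Draw $\mathcal B_k$, and evaluate $f_k(x_k)$ and $g_k$.
2. Compute $d_k=-H_kg_k$ from equations 4 and 5.
3. Form $C_k$ by equation 3 for SMBFGS, or by equation 7 for SMBFGS-C.
4. Choose $\eta_k$ by equation 6, and set $x_{k+1}=x_k+\eta_kd_k$.
5. Set $r_{k+1}=(r_k+\ell_k-1)^+$. For SMBFGS-C, also store $U_k$.

### A.2 CONVERGENCE PROOF

Subtract $f_i(x^*)$ from each $f_i$. This does not change the iterates of SMBFGS-C. Under Assumption 4.2(b), it does not change those of SMBFGS either. We may therefore assume that $f_i\ge0$ and $F^*=0$. Write

$$\Delta_k=F(x_k),\qquad G_k=\|\nabla F(x_k)\|,\qquad \phi_k=f_k-F,\qquad N_k=\|\nabla\phi_k(x_k)\|.$$

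For a random vector, $\|\cdot\|_{L^p}$ is the $L^p$ norm of its Euclidean length. Each iterate takes finitely many values, so all expectations below are finite.

The first lemma follows the usual arguments for damped updates (Wang et al., 2017) and backtracking (Lapucci & Pucci, 2025). It also accounts for the reset counter.

**Lemma A.1** (Directions and steps). *For both methods, $\lambda_-I\preceq H_k\preceq\lambda_+I$ and $\underline\eta\le\eta_k\le\eta_{\max}$. Consequently,*

$$\|x_{k+1}-x_k\|\le\beta\|g_k\|,\qquad c\,\eta_kg_k^\top d_k\le-\alpha\|g_k\|^2.\tag{11}$$

*Proof.* The spectral bounds hold for $H_k=I$. Otherwise, equation 4 gives $s^\top\bar y\ge\|s\|^2/4$ and $\|\bar y\|\le\bar L\|s\|$. Equation 5 then yields $\|H_k\|\le(1+4\bar L)^2+4$. Moreover,

$$H_k^{-1}=I-\frac{ss^\top}{\|s\|^2}+\frac{\bar y\bar y^\top}{s^\top\bar y}\preceq(1+4\bar L^2)I.$$

We have $\|d_k\|^2\le-\lambda_+g_k^\top d_k$ and $C_k\ge f_k(x_k)$. By smoothness, every step at most $\eta_{\rm low}=2(1-c)/(L\lambda_+)$ is therefore accepted.

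Let $j^*\ge0$ be the least integer with $\eta_{\max}\delta^{j^*}\le\eta_{\rm low}$. If $r_k\le j^*$, then $r_k+\ell_k\le j^*$ and $r_{k+1}\le j^*$. By induction,

$$\delta^{r_k+\ell_k}\ge\delta^{j^*}\ge\min\{1,\delta\eta_{\rm low}/\eta_{\max}\}.$$

Finally, $\|g_k\|^2\le2L(f_k(x_k)-\min f_k)$ gives $\widehat\eta_{k,0}\ge\min\{\eta_{\max},1/(2c_pL)\}$. □

The next lemma shows that the relative error of sampled values is bounded by that of sampled gradients. For $p\ge2$, let $\varepsilon_p$ be the least constant such that $\|\nabla\phi_k(x)\|_{L^p}\le\varepsilon_p\|\nabla F(x)\|$ for every deterministic $x$.

**Lemma A.2** (Sampling errors). *For an absolute constant $K_0$, all $p\ge2$ and all $x$,*

$$\varepsilon_2\le\sqrt{\frac{\rho-1}B},\qquad \varepsilon_p\le K_0\Big(\sqrt{\frac{p\rho}B}+\frac{2p\kappa}B\Big),\qquad \|\phi_k(x)\|_{L^p}\le\varepsilon_pF(x).$$

*Proof.* Consider the flow $\dot x(t)=-\nabla F(x(t))$ with $x(0)=x$. We use the standard length estimate (see Karimi et al., 2016). The PŁ inequality gives $F(x(t))\to0$ and, while $F(x(t))>0$,

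$$-\frac{d}{dt}\sqrt{F(x(t))}\ge\sqrt{\mu/2}\,\|\dot x(t)\|.$$

Thus the flow has a limit $x_\infty$ with $F(x_\infty)=0$ and

$$\|x-x_\infty\|\le\sqrt{2F(x)/\mu}\le\|\nabla F(x)\|/\mu.$$

Since the losses are nonnegative, every $f_i$ and $\nabla f_i$ vanishes at $x_\infty$. Hence $\|\nabla f_i(x)\|\le\kappa\|\nabla F(x)\|$, and so

$$\|\nabla f_i(x)-\nabla F(x)\|\le2\kappa\|\nabla F(x)\|.$$

First suppose that sampling is with replacement. The bound on $\varepsilon_2$ follows from equation 8. Theorem 4.1 of Pinelis (1994) implies that independent centered vectors in a Euclidean space, with $\|X_j\|\le b$, satisfy

$$\Big\|\sum_jX_j\Big\|_{L^p}\le K_0\Big(\sqrt{p\textstyle\sum_j\mathbb E\|X_j\|^2}+pb\Big),\qquad p\ge2.$$

This gives the bound on $\varepsilon_p$.

For sampling without replacement, we use the comparison of Hoeffding (1963). Realize the batch as the set of the first $B$ distinct values in an i.i.d. sequence of indices. Given this set, each of the first $B$ draws is uniform on it. The error without replacement is thus a conditional expectation of the error with replacement, and Jensen's inequality transfers both bounds.

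Finally, $\phi_k(x)=\int_0^\infty\nabla\phi_k(x(t))^\top\nabla F(x(t))\,dt$. The path is deterministic, so Minkowski's inequality gives

$$\|\phi_k(x)\|_{L^p}\le\varepsilon_p\int_0^\infty\|\nabla F(x(t))\|^2dt=\varepsilon_pF(x).\qquad\square$$

Lemma A.2 cannot be applied to $\phi_k$ at $x_{k+1}$, because this point depends on $\mathcal B_k$. We instead compare the search segment with one that is determined before the batch is drawn.

**Lemma A.3** (Error along the accepted step). *Let $p\ge1$ and $\varepsilon_{2p}\le1$. Put $D_k=\phi_k(x_{k+1})-\phi_k(x_k)$. Conditionally on $\mathcal F_k$,*

$$\|D_k\|_{L^p}\le4\alpha\tau\varepsilon_{2p}G_k^2,\qquad \|\Delta_{k+1}\|_{L^p}\le\alpha\bar\kappa G_k^2.$$

*Proof.* For $0\le t\le\eta_{\max}$, the point $\bar x(t)=x_k-tH_k\nabla F(x_k)$ is $\mathcal F_k$-measurable. It satisfies

$$\|\nabla F(\bar x(t))\|\le(1+L\beta)G_k,\qquad \|x_k+td_k-\bar x(t)\|\le t\lambda_+N_k.$$

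Since $\nabla\phi_k$ is $2L$-Lipschitz,

$$|D_k|\le\|d_k\|\int_0^{\eta_{\max}}\|\nabla\phi_k(x_k+td_k)\|\,dt\le\|g_k\|\Big(\lambda_+\int_0^{\eta_{\max}}\|\nabla\phi_k(\bar x(t))\|\,dt+L\beta^2N_k\Big).$$

The conditional $L^{2p}$ norms of the last two factors are at most $2G_k$ and $2\beta(1+L\beta)\varepsilon_{2p}G_k$, respectively. Cauchy–Schwarz proves the first claim.

For the second, smoothness and the PŁ inequality give

$$\Delta_{k+1}\le\frac{G_k^2}{2\mu}+\beta G_k\|g_k\|+\frac{L\beta^2}2\|g_k\|^2.$$

The $L^p$ norm of the right side is at most $\big(\frac1{2\mu}+2\beta+2L\beta^2\big)G_k^2=\alpha\bar\kappa G_k^2$. □

**Proposition A.1** (A moment criterion). *Suppose that $\varepsilon_2\le1/(8\tau)$ and that some $p\ge1$ satisfies*

$$\varepsilon_{2p}\le1,\qquad \xi\,(4\bar\kappa\varepsilon_{2p})^p\le\frac{1-\xi}4.\tag{12}$$

*Then the conclusion of Theorem 4.1 holds.*

*Proof.* Following the deterministic strategy of Zhang & Hager (2004), we show that the reference value contracts. The additional task is to control its upward jumps. Let $v_k=\alpha\,\mathbb EG_k^2$.

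*Step 1: the next gap.* Equations 2 and 11 imply

$$\Delta_{k+1}\le C_k-\alpha\|g_k\|^2-\phi_k(x_k)-D_k.$$

Here $\mathbb E_k\phi_k(x_k)=0$ and $\mathbb E_k\|g_k\|^2\ge G_k^2$. Lemma A.3 gives $\mathbb E_k|D_k|\le\alpha G_k^2/2$. Together with the second part of that lemma, this yields

$$\mathbb E\Delta_{k+1}\le\mathbb EC_k-v_k/2,\qquad \mathbb E\Delta_{k+1}\le\bar\kappa v_k.\tag{13}$$

*Step 2: upward jumps.* Equations 2 and 11, and the inequality $\|g_k\|^2\ge G_k^2-2G_kN_k$, give

$$f_{k+1}(x_{k+1})-C_k\le f_{k+1}(x_{k+1})-f_k(x_{k+1})-\alpha\|g_k\|^2\le X-\alpha G_k^2,$$

where

$$X=|\phi_{k+1}(x_{k+1})|+|\phi_k(x_k)|+|D_k|+2\alpha G_kN_k.$$

To bound the first term, apply Lemma A.2 conditionally on $\mathcal F_{k+1}$, and then Lemma A.3. The other terms are bounded directly by these lemmas. Conditionally on $\mathcal F_k$, we obtain

$$\|X\|_{L^p}\le\varepsilon_{2p}\,\alpha G_k^2\Big(\bar\kappa+\frac1{2\alpha\mu}+4\tau+2\Big)\le4\bar\kappa\varepsilon_{2p}\,\alpha G_k^2.$$

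If $G_k>0$, use $(X-t)^+\le t(X/t)^p$ with $t=\alpha G_k^2$. If $G_k=0$, then $X=0$. In either case, equation 12 gives

$$\xi\,\mathbb E\big(f_{k+1}(x_{k+1})-C_k\big)^+\le(1-\xi)v_k/4.\tag{14}$$

*Step 3: contraction.* Since $\theta_{k+1}\le\xi$, equation 3 implies

$$C_{k+1}\le\xi C_k+(1-\xi)f_{k+1}(x_{k+1})+\xi\big(f_{k+1}(x_{k+1})-C_k\big)^+.$$

Put $u_k=\mathbb E\Delta_{k+1}+v_k/4$. By equation 14,

$$\mathbb EC_{k+1}\le\xi\,\mathbb EC_k+(1-\xi)u_k.$$

Equation 13 gives $u_k+v_k/4\le\mathbb EC_k$ and $v_k/4\ge u_k/(4\bar\kappa+1)$. Since $\bar\kappa\ge2$,

$$u_k\le\Big(1-\frac1{4\bar\kappa+2}\Big)\mathbb EC_k\le\Big(1-\frac1{5\bar\kappa}\Big)\mathbb EC_k.$$

Thus $\mathbb EC_{k+1}\le\big(1-\frac{1-\xi}{5\bar\kappa}\big)\mathbb EC_k$. The result follows from $\mathbb EC_0=\Delta_0$ and $\mathbb E\Delta_k=\mathbb Ef_k(x_k)\le\mathbb EC_k$. □

**Proof of Theorem 4.1.** Take $K\ge1024$. Equation 9 and Lemma A.2 give $\varepsilon_2\le1/(8\tau)$. It remains to verify equation 12.

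If $\xi\le1/2$, choose $p=1$. Then $4\xi\bar\kappa\varepsilon_2\le4/\sqrt K\le1/8\le(1-\xi)/4$.

If $\xi>1/2$, choose $p=\log\frac4{1-\xi}\le2\Lambda$. Since $B\ge K\rho\bar\kappa^2\Lambda/4$ and $\kappa\le\bar\kappa$,

$$4\bar\kappa\varepsilon_{2p}\le4K_0\Big(\frac4{\sqrt K}+\frac{32}K\Big)\le\frac1e$$

for a sufficiently large absolute $K$. Equation 12 follows from $e^{-p}=(1-\xi)/4$. □

**Proof of Theorem 4.2.** Equation 7 gives the identity

$$\Delta_{k+1}+U_k=\Delta_k+\xi U_{k-1}+c\,\eta_kg_k^\top d_k-D_k.$$

The batch condition implies $\varepsilon_2\le1/(8\tau)$. Lemmas A.1 and A.3 therefore yield

$$\mathbb E_k[\Delta_{k+1}+U_k]\le\Delta_k-\frac\alpha2G_k^2+\xi U_{k-1}\le\max\{1-\alpha\mu,\xi\}\,(\Delta_k+U_{k-1}).$$

Iterate this inequality, using $U_k\ge0$ and $U_{-1}=0$. □

### A.3 WORST-CASE DETAILS

We first construct a PŁ function on which each move of SMBFGS is either a short descent or a long climb. We then choose sampling noise that makes climbs frequent enough. Auxiliary symbols are local to this subsection.

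**The sites.** By equation 10, there is an integer $m\ge2^{16}$ with

$$\delta m\notin\mathbb Z,\qquad \frac{m+\delta m+1}{\delta m}<\eta_{\max}.\tag{15}$$

Choose $\sigma\in\{1/3,1/2\}$ with $\sigma+\delta m\notin\mathbb Z$, and put $\nu=1/(16m^2)$. For each $n\in\mathbb Z$, define three sites on the real line.

| Site | Position $t_*$ | Height $\psi_*$ | Jump $j_*$ |
|---|---|---|---|
| start $n$ | $n-\sigma$ | $n+1/2$ | $4\sigma$ |
| fork $n$ | $n$ | $n$ | $m$ |
| return $n$ | $n+\delta m$ | $n-1/2$ | $-(\delta m+1)$ |

The three positions are distinct modulo one. The map $t_*\mapsto t_*+\lambda j_*$ produces the following transitions.

| Transition | $\lambda$ | Height change |
|---|---|---|
| start $n$ → fork $n$ | $1/4$ | $-1/2$ |
| fork $n$ → fork $n+m$ (a *climb*) | $1$ | $m$ |
| fork $n$ → return $n$ | $\delta$ | $-1/2$ |
| return $n$ → fork $n-1$ | $1$ | $-1/2$ |

For a small $\varrho\in(0,1)$, call $[t_*-\varrho,t_*+\varrho]$ the *cell* of a site. We take the cells to be disjoint. Choose a smooth function $\psi$ with $\psi(t+1)=\psi(t)+1$ such that, on each cell,

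$$\psi(t)=\psi_*-\nu j_*(t-t_*)+\frac\nu2(t-t_*)^2.$$

Since $|j_*|\ge1$, the derivative $\psi'$ does not vanish on any cell. The function $P(t)=\psi(t)-t$ is periodic.

**The landscape.** A second variable removes the critical points of $\psi$. Let $\omega\ge0$ be smooth and 1-periodic, and let it vanish exactly on the cells. Let $\chi$ be a smooth cutoff that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Define

$$\Psi(t,v)=t+\chi(v)\big[P(t)+v\,\omega(t)\big]+Rv^3\chi(v/2).$$

For a sufficiently large $R$, this function has no critical point:

- If $|v|\le1$, then $\partial_v\Psi=\omega(t)+3Rv^2$. This vanishes only when $v=0$ and $t$ is in a cell, where $\partial_t\Psi=\psi'(t)\ne0$.
- If $1\le|v|\le2$, then $\partial_v\Psi$ is at least $3R$ minus a constant independent of $R$.
- If $|v|\ge2$, then $\partial_t\Psi=1$.

The function $\Psi-t$ is periodic in $t$ and vanishes for $|v|\ge4$. By compactness, $\gamma:=\inf\|\nabla\Psi\|$ lies in $(0,1]$. Set

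$$a=\frac\mu{\gamma^2},\qquad h=16\,\eta_{\max}\nu a,\qquad \epsilon_0=\min\Big\{\frac{\nu\varrho}2,\frac{\gamma^2}4\Big\}.$$

On $\mathbb R^2$, with $\arg x\in(-\pi,\pi]$, define

$$F(x)=a\exp\Big(h\,\Psi\Big(\frac2h\log\|x\|,\ \frac2h\arg x\Big)\Big),\qquad F(0)=0.\tag{16}$$

The order of choices matters. We fix $m$ first, then $\varrho$, and then $\Psi$, all in terms of the step parameters alone. Only afterwards do we take $h$ small. Since $h$ is a fixed multiple of $L/\kappa$, this amounts to taking $\kappa\ge K'$. Constants in $O(h)$ may depend on $\Psi$, whereas constants in $O(\varrho)$ do not.

**Lemma A.4** (Regularity). *There is $L_0$, depending only on the step parameters, such that for small $h$ the function $F$ is $L_0/2$-smooth and $\mu$-PŁ. Moreover,*

$$\tfrac34a\|x\|^2\le F(x)\le\tfrac43a\|x\|^2,\qquad \|\nabla F(x)\|\ge\gamma a\|x\|.$$

*Proof.* For $h\le1$, we have $F(x)=a\|x\|^2$ near the negative axis, so $F$ is smooth away from the origin. Boundedness of $\Psi-t$ gives $F(x)=a\|x\|^2e^{O(h)}$.

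The two coordinates in equation 16 have orthogonal gradients of length $2/(h\|x\|)$. Hence

$$\|\nabla F(x)\|=\frac{2F(x)}{\|x\|}\|\nabla\Psi\|\ge\frac{2\gamma F(x)}{\|x\|}.$$

This proves the gradient bound, and it gives $\|\nabla F\|^2\ge3\gamma^2aF\ge2\mu F$.

The Hessians of the coordinates are $O(1/(h\|x\|^2))$, and the first two derivatives of $\Psi$ are bounded. The chain rule gives

$$\|\nabla^2F(x)\|=O\Big(\frac{F(x)}{h\|x\|^2}\Big)=O(a/h)=O(1).$$

Finally, $F$ is continuously differentiable at the origin, so its gradient is globally Lipschitz with the same bound. □

We start at $x_0=(e^{-h\sigma/2},0)$. A point $(u,0)$ with $u>0$ is said to be in a cell if $t=\frac2h\log u$ is. Define the height of an iterate by

$$n_k=\frac1h\log\frac{F(x_k)}a.$$

**Lemma A.5** (Motion of SMBFGS). *Let $\varrho$ and then $h$ be small enough. Suppose that each batch loss has the form*

$$f_k(x)=F(x)+Z_ka\|x\|^2+\Omega_k,\qquad |Z_k|\le\epsilon_0,\quad\Omega_k\in\mathbb R.$$

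*Then the iterates remain in cells and follow the four transitions above. At a fork, the method climbs whenever*

$$C_k-f_k(x_k)\ge3mh\,\big(f_k(x_k)-\Omega_k\big).\tag{17}$$

*A climb increases $n_k$ by at least $m-1$. Every other step decreases it by an amount in $[0,1]$.*

*Proof.* Let $e_1=(1,0)$. We show by induction that $x_k=(u,0)$ is in a cell, that $r_k=0$, and that $H_ke_1=4e_1$ for $k\ge1$.

*The trial points.* On a cell we have $\partial_v\Psi(t,0)=0$, and therefore

$$\nabla f_k(x_k)=-2a\nu uJe_1,\qquad J=j_*-(t-t_*)-Z_k/\nu+O(h).$$

Also, $\min f_k=\Omega_k$ and $f_k(x_k)-\Omega_k\ge au^2/2$. The Polyak ratio is thus at least $1/(8c_pa\nu^2J^2)$, which exceeds $\eta_{\max}$ for small $h$. Hence $\widehat\eta_{k,0}=\eta_{\max}$.

The relevant trial points are $x^+=(u^+,0)$, where

$$u^+=u\,(1+h\lambda J/2).$$

Here $\lambda=1/4$ at $k=0$, because $H_0=I$. For $k\ge1$, the first trial has $\lambda=1$ and the second has $\lambda=\delta$. The new coordinate is $t^+=t+\lambda J+O(h)$, so

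$$|t^+-t_*-\lambda j_*|\le(1-\lambda)\varrho+\lambda\varrho/2+O(h)\le\varrho.$$

Each listed transition therefore ends in the prescribed cell.

*The line search.* Expanding equation 16 gives

$$f_k(x^+)-f_k(x_k)-c\,g_k^\top(x^+-x_k)=ahu^2\big[\psi(t^+)-\psi(t)+Z_k(t^+-t)+c\lambda\nu J^2+O(h)\big].$$

The bracket equals the tabulated height change plus $c\lambda\nu j_*^2+O(\varrho)+O(h)$, and $0\le c\lambda\nu j_*^2<1/4$.

For the three descending transitions, the bracket is negative. These trials are accepted because $C_k\ge f_k(x_k)$. For a climb, it lies in $(0,m+1)$, so equation 17 guarantees acceptance. In all cases $\ell_k\le1$, whence $r_{k+1}=0$.

*The next matrix.* Both $s=x_{k+1}-x_k$ and $y=\nabla f_k(x_{k+1})-\nabla f_k(x_k)$ are multiples of $e_1$. If $j_*^+$ is the jump at the new site, the formulas above give

$$\frac{s^\top y}{\|s\|^2}=\frac1{4\eta_{\max}}\cdot\frac{j_*-j_*^+}{\lambda j_*}+O(\varrho)+O(h).$$

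For the four transitions, the quotient $(j_*-j_*^+)/(\lambda j_*)$ equals

$$\frac{4\sigma-m}\sigma,\qquad 0,\qquad \frac{m+\delta m+1}{\delta m},\qquad \frac{m+\delta m+1}{\delta m+1}.$$

By equation 15, $s^\top y<\|s\|^2/4$ in each case. Damping then gives $\bar y=s/4$. The secant identity $H_{k+1}\bar y=s$ yields $H_{k+1}e_1=4e_1$, which completes the induction.

For small $\varrho$, we have $|\psi-\psi_*|\le1/4$ on each cell. This proves the claims about $n_k$. □

**Remark A.1.** If $\xi=0$, then $C_k=f_k(x_k)$ and every climb is rejected, since its bracket is positive. Hence $F(x_k)=O(e^{-hk/2})$ under the hypotheses of Lemma A.5.

The following count will be used twice.

**Lemma A.6** (Frequent climbs). *In the setting of Lemma A.5, let the batches be i.i.d. Let $\mathcal E_k$ be events determined by $(\mathcal B_k,\mathcal B_{k+1})$, each of probability at least $2^{-13}$. Consider the event that, for all large $k$, step $k+1$ is a climb whenever $x_k$ is in a return cell and $\mathcal E_k$ occurs. On this event, $\liminf n_k/k\ge1$ almost surely.*

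*Proof.* Let $N^c$ and $N^r$ count the climbs and the visits to return cells before time $k$. The transition table gives $k=N^c+2N^r+O(1)$.

Apply the strong law for bounded martingale differences, separately to even and odd $j$, to

$$\mathbf 1\{x_j\text{ is in a return cell}\}\,\big(\mathbf 1_{\mathcal E_j}-\mathbb P(\mathcal E_j)\big).$$

On the stated event, this yields $N^c\ge2^{-13}N^r-o(k)$, and hence $N^c\ge2^{-15}k-o(k)$. The claim follows from $n_k\ge n_0+mN^c-k$ and $m\ge2^{16}$. □

We next construct the noise. Until the last paragraph of this subsection, sampling is with replacement.

**Lemma A.7** (Choice of noise). *Let $T>0$ and $\rho\ge2$, and let $S\ge1$ be an integer. Put $V=\epsilon_0^2/(384T^2)$ and $p_0=64^{-S}/2$. Assume that*

$$V\ge3\log(4096/h),\qquad B\le\rho SV.\tag{18}$$

*Then there are an integer $M\in[2,\rho]$ and $\epsilon\in(0,\epsilon_0]$ with the following property. If $\zeta_1=\epsilon(M-1)$ and $\zeta_2=\dots=\zeta_M=-\epsilon$, then the batch mean $Z$ of these numbers satisfies*

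$$\mathbb P(Z\le0)>\tfrac1{64},\qquad \mathbb P(Z\ge T)>2p_0,\qquad \mathbb E|Z|<12T,\qquad \pi_0:=\mathbb P(|Z|>\epsilon_0)<\frac{hp_0}{32}.\tag{19}$$

*If $M=2$, then $\pi_0=0$.*

*Proof.* We first record a Paley–Zygmund estimate. Suppose that $X$ is centered, $\mathbb EX^2=s^2>0$ and $\mathbb EX^4\le4s^4$. Hölder's inequality gives $\mathbb E|X|\ge s/2$. Thus

$$s/4\le\mathbb EX^+<s/8+s\sqrt{\mathbb P(X>s/8)},$$

so $\mathbb P(X>s/8)>1/64$. The same holds for $-X$.

Split the batch into $S'=\min\{B,S\}$ blocks of size $n$ or $n+1$, where $n=\lfloor B/S'\rfloor\le\rho V$. Set

$$M=1+\Big\lceil\frac n{3V}\Big\rceil,\qquad \epsilon^2(M-1)=128\,nT^2=\epsilon_0^2\,\frac n{3V}.$$

Then $\epsilon\le\epsilon_0$ and $2\le M\le1+\lceil\rho/3\rceil\le\rho$. A single draw has mean zero and variance $128nT^2$. Each block mean therefore has variance at least $64T^2$, and $\mathbb E|Z|\le\sqrt{128}\,T<12T$.

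A mean of $n'\ge n$ draws is a centered and scaled binomial variable with success probability $q=1/M$. Its kurtosis is

$$3+\frac{1-6q(1-q)}{n'q(1-q)}.$$

This is at most $3$ if $M=2$. If $M\ge3$, then $n>3V$ and $M\le n/V$. In that case $n'q(1-q)\ge2V/3\ge1$, so the kurtosis is at most $4$. Applying the preliminary estimate to the whole batch proves the first inequality in equation 19. Applying it to the independent blocks proves the second.

We always have $Z\ge-\epsilon_0$, and $|Z|\le\epsilon_0$ if $M=2$. If $M\ge3$, then $n>1$, so $S'=S$ and $B/M\ge SV$. The event $Z>\epsilon_0$ requires index $1$ to be drawn more than $2B/M$ times. Chernoff's bound gives

$$\pi_0\le(e/4)^{B/M}<e^{-SV/3}\le(h/4096)^S\le hp_0/32.\qquad\square$$

We shall also use a standard fact about reflected random walks (Kingman, 1962; Asmussen, 2003, Chapters III and X). Let $Y_{j+1}=(Y_j+X_j)^+$, where $Y_0$ is finite and the $X_j$ are bounded and i.i.d. with negative mean. Then, almost surely,

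$$\frac{Y_j}j\to0,\qquad \lim_{k\to\infty}\frac1k\sum_{j<k}Y_j\le\frac{\mathbb EX_0^2}{2|\mathbb EX_0|}.\tag{20}$$

**Proof of Theorem 5.1(i).**

*Step 1: the instance.* Define

$$K_1=2m^2+1,\qquad T=\frac{2K_1h}\xi,\qquad \xi_0=1-(1600K_1)^{-2}.$$

Take $S=1$ if $\xi<\xi_0$, and $S=\lfloor\log_{4096}\frac1{1-\xi}\rfloor$ otherwise. Then $S\ge1$, and $S$ is at least a fixed multiple of $\Lambda$. Moreover, $V$ is a fixed multiple of $\xi^2\kappa^2/L^2$. For large $K'$, the hypotheses of the theorem therefore imply equation 18.

With the numbers from Lemma A.7, set

$$f_i(x)=F(x)+\zeta_ia\|x\|^2.$$

These losses average to $F$, are nonnegative, and vanish at the origin. Since $|\zeta_i|\le\epsilon_0\kappa$, their smoothness constants are at most

$$L_0/2+2a\epsilon_0\kappa=L_0/2+2\epsilon_0L/\gamma^2\le L.$$

Lemma A.4 also gives

$$\frac1M\sum_i\|\nabla f_i(x)\|^2=\|\nabla F(x)\|^2+4\epsilon^2(M-1)a^2\|x\|^2\le M\|\nabla F(x)\|^2.$$

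Hence Assumptions 4.1–4.3 and equation 8 hold.

*Step 2: logarithmic variables.* Let $Z_k$ be the mean of the $\zeta_i$ over $\mathcal B_k$. Let $\mathbb P'$ be the law under which the batches are i.i.d., each conditioned on $|Z_k|\le\epsilon_0$. Lemma A.5 applies under this law. The conditioning removes only values above $\epsilon_0$, so equation 19 gives

$$\mathbb P'(Z_k\le0)\ge\tfrac1{64},\qquad \mathbb P'(Z_k\ge T)\ge p_0,\qquad \mathbb E'|Z_k|\le12T.$$

We will prove that

$$\liminf_{k\to\infty}n_k/k\ge p_0/4\qquad\mathbb P'\text{-almost surely}.\tag{21}$$

Define

$$z_k=\frac1h\log\frac{f_k(x_k)}{F(x_k)},\qquad \Gamma_k=\frac1h\log\frac{C_k}a.$$

By Lemma A.4, $z_k$ has the sign of $Z_k$, and $|Z_k|/2\le h|z_k|\le2|Z_k|$. In particular, $Z_k\ge T$ implies $z_k\ge K_1/\xi$. Equation 3 and the concavity of the logarithm give

$$\Gamma_k\ge n_k+z_k+\theta_k(\Gamma_{k-1}-n_k-z_k)^+.\tag{22}$$

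Fix $k_0\ge1$ such that $\theta_k\ge\xi/2$ and $1-\theta_k\le2(1-\xi)$ for all $k\ge k_0$. For such $k$, equations 17 and 22 show that

$$x_k\text{ is at a fork and }\ \Gamma_{k-1}-n_k-z_k\ge6m/\xi\quad\Longrightarrow\quad\text{step }k\text{ is a climb}.\tag{23}$$

*Step 3: short memory, $\xi<\xi_0$.* The event $\mathcal E_k=\{Z_k\ge T,\ Z_{k+1}\le0\}$ has $\mathbb P'$-probability at least $2^{-13}$. Suppose that it occurs and that $x_k$ is in a return cell. Then $x_{k+1}$ is at a fork, $n_{k+1}\le n_k$, and

$$\Gamma_k-n_{k+1}-z_{k+1}\ge z_k\ge K_1/\xi\ge6m/\xi.$$

Equation 23 and Lemma A.6 give $\liminf n_k/k\ge1$, which implies equation 21.

*Step 4: the iterates follow the reference value.* This step uses only $\xi\ge1/2$ and $\mathbb P'(Z_k\le0)\ge1/64$. For $k\ge k_0$, define

$$b_k=\min\{\Gamma_k,\ b_{k-1}+1\},\qquad w_k=b_{k-1}-n_k,\qquad\text{with }b_{k_0-1}=\Gamma_{k_0-1}.$$

Then $b_k\le\Gamma_k$, and $w_k$ is $\mathcal F_k$-measurable. We always have $w_{k+1}\le w_k+2$, and a climb gives $w_{k+1}\le w_k+2-m$.

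Suppose that $Z_k\le0$ and $Z_{k+1}\le0$. For some $j\in\{k,k+1\}$, the iterate $x_j$ is at a fork. If $w_j\ge12m$, equation 23 forces a climb, and so $w_{k+2}\le w_k+4-m$. Otherwise, $w_{k+2}\le12m+4$.

Consequently, $Y_k=(w_k-12m-4)^+$ satisfies, for all $k\ge k_0$,

$$Y_{k+2}\le(Y_k+X_k)^+,\qquad X_k=4-m\,\mathbf 1\{Z_k\le0,\ Z_{k+1}\le0\}.$$

Along each parity class the $X_k$ are i.i.d., with $|X_k|\le m$ and $\mathbb E'X_k\le4-2^{-12}m\le-12$. We compare with the reflected walk in equation 20 and use $m^2/24+12m+4\le m^2$. Almost surely,

$$\frac{w_k^+}k\to0,\qquad \limsup_{k\to\infty}\frac1k\sum_{j=k_0}^kw_j^+\le m^2.\tag{24}$$

Finally, equation 22 and $\Gamma_{k-1}\ge b_{k-1}$ give

$$\Gamma_k-b_{k-1}\ge(z_k-w_k)^+-(1-\theta_k)(w_k-z_k)^+.$$

Hence

$$b_k-b_{k-1}\ge\mathbf 1\{z_k\ge w_k+1\}-2(1-\xi)\big(w_k^++|z_k|\big).\tag{25}$$

*Step 5: long memory, $\xi\ge\xi_0$.* By equation 24, the indices with $w_k\le2m^2$ have lower density at least $1/2$. At such an index, $Z_k\ge T$ implies $z_k\ge w_k+1$. Since $Z_k$ is independent of $\mathcal F_k$, the martingale strong law shows that the indicators in equation 25 have lower average at least $p_0/2$.

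The upper average of $|z_k|$ is at most $24T/h\le96K_1$. Therefore

$$\liminf_{k\to\infty}\frac{b_k}k\ge\frac{p_0}2-2(1-\xi)(m^2+96K_1)\ge\frac{p_0}2-200K_1(1-\xi).$$

The definitions of $\xi_0$ and $S$ give $200K_1(1-\xi)\le\sqrt{1-\xi}/8\le p_0/4$. Since $n_k\ge b_{k-1}-w_k^+$, equation 21 follows.

*Step 6: removing the conditioning.* By equation 21, $\mathbb P'(n_k\ge p_0k/8)\ge1/2$ for all large $k$. The iterate $x_k$ depends on only $k$ batches, so

$$\mathbb EF(x_k)\ge(1-\pi_0)^k\,\mathbb E'F(x_k)\ge\frac a2\,e^{-2\pi_0k}e^{hp_0k/8}\ge\frac a2\,e^{hp_0k/16}.$$

If $\rho=2$, then $M=2$ and $\mathbb P'=\mathbb P$. In that case, equation 21 gives exponential growth almost surely. □

**Proof of Theorem 5.1(ii).** Let every $f_i$ equal the function in equation 16, so that $Z_k=z_k=0$.

For $\xi\ge1/2$, Step 4 applies. Dropping the indicator in equation 25 and using equation 24 gives $\liminf n_k/k\ge-2m^2(1-\xi)$. For $\xi<1/2$, the same bound follows from $n_k\ge n_0-k$.

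The claim follows because $F(x_k)=ae^{hn_k}$ and $h$ is a fixed multiple of $L/\kappa$. □

**Proof of Theorem 5.1(iii).** With $F$ from equation 16, take the two losses $F$ and $F+1$. They share a minimizer, they have identical gradients, and the objective gap is $F$. Lemma A.5 applies with $Z_k=0$, where $B\Omega_k$ is binomial with parameters $B$ and $1/2$.

By symmetry, the event $\mathcal E_k=\{\Omega_k>\Omega_{k+1}\}$ has probability at least $1/4$. Suppose that it occurs, that $x_k$ is in a return cell, and that $\theta_{k+1}\ge\xi/2$. Then $F(x_{k+1})\le F(x_k)$, and so

$$C_{k+1}-f_{k+1}(x_{k+1})\ge\theta_{k+1}\big(f_k(x_k)-f_{k+1}(x_{k+1})\big)\ge\frac\xi{2B}.$$

On the event $F(x_k)\to0$, this implies equation 17 at step $k+1$ for all large $k$. Lemma A.6 then gives $F(x_k)\to\infty$ almost surely on the same event. The event must therefore have probability zero. □

**Sampling without replacement.** Part (ii) does not depend on the sampling scheme. For parts (i) and (iii), replace each loss by the same large number of copies. This preserves the objective and the constants $L,\mu,\rho$. As the number of copies grows, the law of the batch composition without replacement converges, on a fixed finite set, to its law with replacement. The strict inequalities in equation 19 therefore persist, as does the bound $\mathbb P(\mathcal E_k)>2^{-13}$ in part (iii). The proofs then apply unchanged.
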